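# ReLU Lyapunov Synthesis Is Undecidable for Polynomial Systems with a Quadratic Lyapunov Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperlyve checks a ReLU Lyapunov candidate against exact nonlinear dynamics, one affine region at a time, and uses this check to search for a valid candidate. We show that no such search can be turned into a decision procedure, even for systems whose stability is evident. We consider polynomial vector fields with rational coefficients for which $|x|^2$ is a strict global Lyapunov function. In dimension ten, with unrestricted degree, it is undecidable whether such a field has a ReLU Lyapunov function of any depth and width. Excluding a hole of radius $h$ around the origin restores existence, but leaves the growth of the cost undecidable. For any fixed $K$, no algorithm separates the fields for which one network works for every $h$ from those for which strict decrease outside the hole requires $\Omega(h^{-K})$ regions. Without a hole, and in a larger fixed dimension, we find the exact degree threshold: quadratic fields of this kind always have a ReLU certificate, and existence is undecidable for cubic ones. The cubic result uses a theorem of Shevchenko, Liu, and Liu. In both undecidable classes, the size of the smallest certificate has no computable bound.

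## I. Introduction

Neural Lyapunov methods prove stability by alternating between a learner, which proposes a network, and a verifier, which accepts it or returns counterexamples [2]. In the Hyperlyve framework of Yarbrough et al. [1], the network has ReLU activations and therefore computes a continuous piecewise-affine (CPA) function. The verifier lists the affine regions and tests each against the true dynamics, so its work is at least the number of regions. Its implementation omits a small hole around the equilibrium.

The completeness and complexity statements in [1] concern a *given* network. They do not say whether the surrounding loop can recognize that no valid network exists, or how large a network it must try. For smooth systems with an exponentially stable equilibrium, CPA Lyapunov functions exist on compact neighborhoods within the basin of attraction [3]. Hyperlyve is posed for asymptotic stability, where this converse theorem does not apply.

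Limits on other certificates are known. Polynomial Lyapunov functions can fail to exist [4] or need very high degree [5]. Polytopic Lyapunov functions for switched systems have no size bound in terms of the dimension [6]. In program analysis, existence is undecidable for convex polyhedral invariants of programs with polynomial guards [7], and for semilinear invariants of affine programs [8].

The closest results are recent. Korda proved that Lyapunov stability of polynomial fields is undecidable [9]. Shevchenko, Liu, and Liu proved the same for global asymptotic stability of homogeneous cubic fields [10]. A homogeneous field is asymptotically stable exactly when it has a strict CPA Lyapunov function, so [10] already rules out an algorithm for arbitrary inputs. There, however, the undecidable property is stability itself, and the obstacle applies equally to every method.

We prove an obstacle caused by the piecewise-affine form of the certificate. Every system in our main theorems is globally asymptotically stable, with the same strict Lyapunov function $|x|^2$. We call such systems *dissipative*. Homogeneous dissipative fields always have CPA certificates, so [10] does not settle this case.

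**Contributions.** For dissipative polynomial fields, we prove the following.

- **Undecidable Synthesis:** Existence of a ReLU Lyapunov function is undecidable in dimension ten with unrestricted degree. This holds for both weak and strict decrease (Theorem 1).
- **Undecidable Cost of Origin Exclusion:** In the same class, no algorithm distinguishes a bounded region count from $\Omega(h^{-K})$ regions, when strict decrease is required outside a hole of radius $h\to0$. For $K=1$ this also holds in degree seven with unrestricted dimension (Theorem 1).
- **Optimal Degree:** Without a hole, existence is undecidable for cubic fields in one fixed dimension. Fields of degree at most two always have a certificate (Theorem 2).
- **No Computable Size Bound:** In the undecidable classes, neither the regions nor the neurons of a smallest certificate can be bounded by a computable function of the system (Corollary 1 and Theorem 2).

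Section II states the problems and outlines the argument. Sections III and IV give upper and lower bounds for one family of systems. Section V encodes Turing machines in that family. Section VI treats cubic dynamics, and Section VII concludes.

### A. Notation

We write $|\cdot|$ for the Euclidean norm and $x\cdot y$ for the inner product. On matrices these denote the Frobenius norm and inner product, and $\|\cdot\|$ is the operator norm. A scalar function is *homogeneous*, with no degree specified, if $V(tx)=tV(x)$ for $t\ge0$. The Dini derivative $D_f^+V(x)$ of a CPA function is its one-sided derivative at $x$ in the direction $f(x)$.

## II. Problem Statement and Solution Overview

### A. Problem Statement

Consider $\dot x=f(x)$ on $\mathbb R^p$, with domain of interest $\mathcal B=[-1,1]^p$.

**Assumption 1 (Dissipative Dynamics).** The field $f$ is polynomial with rational coefficients, and $x\cdot f(x)<0$ for every $x\neq0$.

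**Definition 1 (Regions and Active Gradients).** A continuous function $V$ on $\mathcal B$ or $\mathbb R^p$ is *CPA with $M$ regions* if its domain is the union of $M$ full-dimensional closed convex polyhedra with disjoint interiors, and $V$ is affine on each. The gradient of $V$ on a region containing $x$ is *active* at $x$.

The CPA functions are exactly the functions computed by ReLU networks [11]. The closed activation regions of a network form such a subdivision. The zero first-layer bias used in [1] is no restriction at arbitrary depth, since one can prepend the layer $x\mapsto(\max(x,0),\max(-x,0))$.

**Definition 2 (Certificates).** Let $V$ be CPA on $\mathcal B$, with $V(0)=0$ and $V>0$ elsewhere. For a polynomial field $f$, the function $V$ is:

1. a *weak certificate* if $\xi\cdot f(x)\le0$ for every $x$ and every gradient $\xi$ active at $x$;
2. a *strict certificate* if this inequality is strict whenever $x\ne0$;
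3. an *$h$-certificate* if $D_f^+V(x)<0$ whenever $h\le\|x\|_\infty<1$.

Let $M_f(h)$ be the least number of regions of an $h$-certificate.

A strict certificate passes Tests 1–3 of [1], and a network that passes those tests is a weak certificate. An $h$-certificate must also decrease strictly on region boundaries. This holds whenever a verifier obtains a negative upper bound on each closed region outside the hole. No convexity of $V$ is assumed.

**Problem 1 (Synthesis).** Under Assumption 1, does $f$ have a certificate?

**Problem 2 (Cost of Origin Exclusion).** Under Assumption 1, does $M_f(h)$ stay bounded as $h\to0$?

Our positive instances have strict certificates, and our negative instances have no weak ones. The results therefore cover both readings of Problem 1 and every reading between them.

### B. Preliminaries

The active gradients at $x$ are the limits of $\nabla V$ along differentiability points approaching $x$. They do not depend on the subdivision. We use three elementary facts:

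- At an interior point, $D_f^+V(x)=\xi\cdot f(x)$ for some active $\xi$.
- An active gradient of a finite maximum is active for one of the terms attaining the maximum.
- If $V$ is homogeneous and $\xi$ is active at $x$, then $\xi\cdot x=V(x)$.

A Turing machine is *mortal* if it halts from every state and every tape, including tapes with infinitely many nonblank cells. We use the following results.

- **Hooper [12].** Mortality is undecidable.
- **Tarski [13].** The first-order theory of the ordered field of real numbers is decidable.
- **Rosier [14].** An asymptotically stable homogeneous polynomial field $G$ has a positive-definite $C^1$ function $U$, homogeneous of degree four, with $\nabla U\cdot G<0$ away from the origin.
- **Shevchenko, Liu, and Liu [10].** In some fixed dimension, global asymptotic stability of homogeneous cubic fields with rational coefficients is undecidable.

The last two are needed only in Section VI. The next lemma is standard interpolation on a fan; compare [3].

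**Lemma 1.** Let $\Psi:\mathbb R^k\to\mathbb R$ be continuous and homogeneous, and let $\epsilon>0$. There is a homogeneous CPA function $\hat\Psi$ with $|\hat\Psi(x)-\Psi(x)|\le\epsilon|x|$. If $\Psi$ is $C^1$ away from the origin, we can also ensure that $|\xi-\nabla\Psi(x)|\le\epsilon$ for every gradient $\xi$ of $\hat\Psi$ active at any $x\ne0$.

*Proof.* Give the boundary of $[-1,1]^k$ its standard (Kuhn) triangulation with grid spacing $1/n$. Interpolate $\Psi$ at the vertices and extend homogeneously. The values converge uniformly on the boundary as $n\to\infty$.

Each simplex has an edge of length $1/n$ parallel to each coordinate axis of its facet. The corresponding partial derivatives of the interpolant are difference quotients of $\Psi$, and they converge uniformly in the $C^1$ case. The remaining partial derivative is determined by $\xi\cdot x=\hat\Psi(x)$, so it converges too. ∎

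**Lemma 2.** Suppose Assumption 1 holds.

(a) $M_f(h)$ is finite for every $h\in(0,1)$.

(b) Suppose $V_0$ is homogeneous, CPA, and positive definite, and its active gradients satisfy $\xi\cdot f(x)<0$ for $0<|x|\le b$, for some $b\in(0,1)$. Then $f$ has a strict certificate.

*Proof.* Fix $a\in(0,1)$ and apply Lemma 1 to $|x|$. By compactness, we obtain a homogeneous CPA function $N$ with $|x|/2\le N\le2|x|$ whose active gradients satisfy $\xi\cdot f<0$ for $a\le|x|\le\sqrt p$. Taking $a=h$ proves (a).

For (b), take $a=b/8$ and $V=\max\{V_0,\Lambda(N-b/4)\}$. If $\Lambda$ is large, the first term attains the maximum in $\mathcal B$ only where $|x|\le b$. The second attains it only where $|x|\ge b/8$. ∎

### C. Solution Overview

Our main construction passes energy cyclically between three blocks of variables. When the directions of two consecutive blocks encode a legal computation step, the state moves along a quarter circle and loses almost no energy. Illegal steps are damped.

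If every computation halts, a ranking function tilts the Euclidean norm enough to absorb the error of a CPA approximation. If some computation runs forever, there is an infinite sequence of quarter circles. A polygonal level curve with few edges must move outward along each of them, and this forces the certificate to decrease without bound. The use of a curved set to obstruct polyhedra along an infinite computation goes back to Monniaux [7].

Cubic systems use a second mechanism, which is already visible in the plane.

**Motivating Example.** The system
$$\dot x=xy-2x^3,\qquad \dot y=-y+x^2$$
satisfies $x\dot x+y\dot y=-(y-x^2)^2-x^4$, but it has no weak certificate. Near the origin and just above the positive $x$-axis, a certificate would equal $ax+by$ with $a>0$. Nonincrease on the axis forces $b\le0$. Nonincrease on a ray $y=sx$, with $s>0$ small, forces $b\ge0$. With $b=0$, the derivative on that ray is $ax^2(s-2x)$, which is positive for small $x>0$.

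### D. The Three-Block System

Split the state into vector blocks $x=(x_1,x_2,x_3)$, with indices taken modulo 3, and put $r_i=|x_i|$. Define a cubic field $g$ by
$$g_i(x)=\gamma_i x_i,\qquad \gamma_i=r_{i-1}^2-r_{i+1}^2.$$
It preserves $|x|$ and the direction of every block. With scalar blocks, it is a norm-preserving version of the heteroclinic cycle of Guckenheimer and Holmes [15].

Let $P_i(x_i,x_{i+1})$, $i=1,2,3$, be nonnegative rational polynomials, each homogeneous of positive even degree in each of its two arguments. Let $2d$ be their largest total degree, and set
$$P(x)=\sum_i|x|^{2d-\deg P_i}P_i(x_i,x_{i+1}).$$
For a rational polynomial $\phi$ that is positive away from the origin, define
$$f(x)=|x|^{2d-2}g(x)-\bigl(P(x)+\phi(x)\bigr)x. \tag{1}$$
Since $x\cdot f=-(P+\phi)|x|^2$, Assumption 1 holds.

**Definition 3 (Walks and Chains).** Let $\mathbb S_i$ be the set of unit vectors supported in block $i$, and let $\mathbb S=\mathbb S_1\cup\mathbb S_2\cup\mathbb S_3$. A *walk* is a sequence $a_0,a_1,\ldots$ in $\mathbb S$ such that $a_n\in\mathbb S_i$ implies $a_{n+1}\in\mathbb S_{i+1}$. The *cost* of this step is $P_i(a_n,a_{n+1})$. A *chain* is a walk whose steps all have cost zero.

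## III. Existence of a Certificate

This section constructs a certificate when every chain is finite. The field $g$ vanishes on $\mathbb S$, so near $\mathbb S$ the approximation error must be controlled relative to the size of the field.

**Proposition 1.** Suppose there is no infinite chain. Then one homogeneous CPA function is a strict certificate for (1), for every choice of $\phi$.

*Proof.* **Step 1: a ranking function.** The space of infinite walks is compact. Hence, for some $\ell$, there is no chain with $\ell$ steps. By compactness again, every walk with $\ell$ steps has total cost at least some $c_0>0$.

Give each step the score $1-(\ell/c_0)\cdot\text{cost}$. Let $\psi(a)$ be the supremum of the total score over finite walks starting at $a$, including the walk with no steps. Deleting the last $\ell$ steps never lowers the score, so only walks with fewer than $\ell$ steps matter. Thus $\psi$ is continuous and $0\le\psi<\ell$. Prepending a step gives
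$$\psi(a)\ge\psi(b)+1\quad\text{if the step from $a$ to $b$ has cost zero.} \tag{2}$$

**Step 2: a correction to the norm.** Put $\psi_i=\psi(x_i/r_i)$ and $q_i=r_i\psi_i$, with both equal to zero when $x_i=0$. Each $q_i$ is a continuous homogeneous function of $x_i$. Define
$$\Xi(r)=\sum_i r_ir_{i+1}(r_{i+1}-r_i),\qquad
\Theta(r,q)=\frac{r\cdot q}{|r|}+\frac{\Xi(r)}{|r|^2},\qquad
\mu=\sum_i r_ir_{i+1}.$$
In this proof, dots denote derivatives along $g$, so $\dot r_i=\gamma_ir_i$ and $\dot q_i=\gamma_iq_i$. On the unit sphere,
$$\dot\Theta=2\sum_i(\psi_{i+1}-\psi_i)r_i^2r_{i+1}^2+\dot\Xi, \tag{3}$$
which is continuous in $x$.

Near $\mathbb S_i$, let $t=r_{i-1}+r_{i+1}$. Then
$$\gamma_{i\pm1}=\pm1+O(t^2),\qquad \gamma_i=O(t^2),\qquad \frac{\partial\Xi}{\partial r_{i\pm1}}=\mp1+O(t).$$
It follows that $\dot\Theta=-t+O(t^2)$, while $\mu=t+O(t^2)$. Therefore $\dot\Theta\le-\mu/2$ on an open neighborhood $\mathcal N$ of $\mathbb S$ in the unit sphere.

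Next consider a unit vector $x\notin\mathbb S$ with $P(x)=0$. If all three blocks were nonzero, their directions would form a periodic chain. So exactly two blocks, say $i$ and $i+1$, are nonzero, and their directions form a step of cost zero. Write $(r_i,r_{i+1})=(\cos\theta,\sin\theta)$. Then $\dot\theta=\mu\in(0,1/2]$, and
$$\frac{d\Xi}{d\theta}=(\cos\theta+\sin\theta)(3\mu-1)\le\sqrt2\,\mu.$$
By (2) and (3), $\dot\Theta\le-(2-\sqrt2)\mu^2<0$.

Thus, on the compact complement of $\mathcal N$ in the sphere, $\dot\Theta<0$ wherever $P=0$. On that complement, $\lambda\dot\Theta-P/2<0$ for all sufficiently small $\lambda>0$. Combining the two estimates, we can fix $\lambda,c>0$ such that on the whole unit sphere
$$\lambda|\Theta|\le\tfrac14,\qquad \lambda\dot\Theta-\tfrac12P\le-c\mu. \tag{4}$$

**Step 3: CPA approximation.** Let $w(x)=(r,q)\in\mathbb R^6$ and $\Psi(r,q)=|r|+\lambda\Theta(r,q)$. Modify $\Psi$ by a homogeneous cutoff outside the cone $|q|\le(\ell+1)|r|$, so that it is homogeneous on $\mathbb R^6$ and $C^1$ away from the origin. This leaves it unchanged near $w(x)$ for $x\ne0$.

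Apply Lemma 1 with accuracy $\epsilon$ to $\Psi$. Apply it also to each coordinate of $w$, as a function of its own block. Set $V=\hat\Psi\circ\hat w$, which is homogeneous and CPA.

Replacing $x$ by $x+tg(x)$, for small $t$, multiplies both coordinates of $\hat w$ belonging to block $i$ by $1+t\gamma_i$. On the unit sphere we have $|\gamma_i|r_i\le\mu$. Hence
$$|\dot w|\le C\mu,\qquad |\dot{\hat w}-\dot w|\le C\epsilon\mu,$$
with $C$ independent of $\epsilon$.

We have $D_g^+V=\zeta\cdot\dot{\hat w}$ for a gradient $\zeta$ of $\hat\Psi$ active at $\hat w(x)$. As $\epsilon\to0$, the difference $\zeta-\nabla\Psi(w(x))$ tends to zero uniformly on the sphere. Also $\nabla\Psi(w)\cdot\dot w=\lambda\dot\Theta$. For small $\epsilon$, therefore,
$$V\ge\tfrac12,\qquad D_g^+V\le\lambda\dot\Theta+c\mu\qquad\text{on the unit sphere.}$$
By (4), $\nabla V\cdot(g-Px)\le0$ at each differentiability point of $V$ on the sphere. Homogeneity and passage to limits give
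$$\xi\cdot f(x)\le-\phi(x)V(x)<0$$
for every $x\neq0$ and every active $\xi$. ∎

## IV. Lower Bound on the Number of Regions

We now show that an infinite chain forces many regions. A certificate with a hole need not be homogeneous, and its level sets need not be star-shaped. We therefore work directly with the edges of a level curve.

### A. One Quarter Turn

Write $z=(u,v)$, and let $T=\{z:u,v\ge0,\ 1\le u+v\le8\}$. Consider
$$F(z)=(-uv^2,\ u^2v)-\delta(z)z,$$
where $\delta$ is continuous and $0<\delta\le\delta_0$.

**Lemma 3.** Let $W:T\to\mathbb R$ be continuous and affine on each of $M$ convex polytopes, possibly degenerate, that cover $T$. Suppose that $D_F^+W\le0$ in the interior of $T$ and that $64M^2\delta_0\le1$. Then
$$W\Bigl(0,\sqrt{r^2+\tfrac1{5M}}\Bigr)\le W(r,0)\qquad\text{for }2\le r\le3.$$

*Proof.* Triangulate $T$ so that $W$ is affine on each triangle. By continuity, $\nabla W\cdot F\le0$ on each closed triangle. Since $F=-\delta z$ on the axes, $W$ is nondecreasing outward along both axes.

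Put $r'=\sqrt{r^2+1/(5M)}$ and suppose the conclusion fails. Choose a level $c$ with $W(r,0)<c<W(0,r')$ that is not the value at any vertex. The set $\{W=c\}$ is a disjoint union of simple polygonal cycles and arcs, and the arcs have their endpoints on $\partial T$. Orient them by rotating $\nabla W$ counterclockwise through a right angle.

Traverse $\partial T$ counterclockwise from $(r,0)$, through $(8,0)$ and $(0,8)$, to $(0,r')$. Each upward crossing of the level $c$ is the start of an arc, and each downward crossing is the end of one. There is one more upward crossing than downward crossing. Hence some arc starts on this part of the boundary and ends on the complementary part.

By monotonicity on the axes, that arc cannot start on the $v$-axis or end on the $u$-axis. Its starting point $z_{\rm s}$ lies on the $u$-axis beyond $(r,0)$, or on $u+v=8$. Its endpoint $z_{\rm e}$ lies on the $v$-axis below $(0,r')$, or on $u+v=1$. In every case,
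$$|z_{\rm s}|\ge r,\qquad |z_{\rm e}|\le r',\qquad |z_{\rm e}-z_{\rm s}|\ge1. \tag{5}$$
Each of the $M$ polytopes meets the level set in at most a segment. So the arc has at most $M$ maximal straight edges.

Consider one such edge, from $z_0$ to $z_0+e$, with $e=(e_u,e_v)$. Along it, $\nabla W$ is a positive multiple of $(e_v,-e_u)$. The edge does not lie in an axis, by the choice of $c$. At the point $z=z_0+e/4$, we can therefore divide the inequality $\nabla W\cdot F\le0$ by $uv>0$. This gives
$$z\cdot e\ge-\delta(z)\Bigl(\frac{e_v}{v}-\frac{e_u}{u}\Bigr).$$
Both endpoints of the edge have nonnegative coordinates, so $|e_u|\le4u$ and $|e_v|\le4v$. Consequently,
$$|z_0+e|^2-|z_0|^2=2z\cdot e+\tfrac12|e|^2\ge\tfrac12|e|^2-16\delta_0.$$

Sum over the edges. By (5) and the Cauchy–Schwarz inequality, $\sum|e|^2\ge1/M$. Hence
$$\frac1{5M}=r'^2-r^2\ge\frac1{2M}-16M\delta_0\ge\frac1{4M},$$
a contradiction. ∎

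### B. Infinitely Many Quarter Turns

For $0<\rho<1/8$, define
$$\mathcal A_\rho=\{x:\rho/\sqrt2\le|x|\le8\rho\},\qquad
\delta_\rho=\max_{x\in\mathcal A_\rho}\frac{\phi(x)}{\rho^2|x|^{2d-2}}.$$

**Proposition 2.** Suppose there is an infinite chain, and let $f$ be given by (1). Let $V$ be CPA on $\mathcal B$ with $M$ regions. Assume that $D_f^+V\le0$ on $\mathcal A_\rho$ and
$$V(3\rho a)>V(2\rho a)\qquad\text{for all }a\in\mathbb S. \tag{6}$$
Then $M>1/(8\sqrt{\delta_\rho})$. Condition (6) is automatic if $D_f^+V<0$ on $\mathcal A_\rho$.

*Proof.* On a ray through $\mathbb S$ we have $f=-\phi x$, which proves the last assertion.

Let $(a_n)$ be an infinite chain, and suppose that $64M^2\delta_\rho\le1$. The plane spanned by the orthonormal vectors $a_n,a_{n+1}$ is invariant, and $P$ vanishes on it. In the coordinates $x=\rho(ua_n+va_{n+1})$, the set $T$ lies in $\mathcal A_\rho$. The field there is a positive multiple of $F$, with $\delta=\phi/(\rho^2|x|^{2d-2})\le\delta_\rho$. Lemma 3 gives
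$$V\Bigl(\rho\sqrt{r^2+\tfrac1{5M}}\,a_{n+1}\Bigr)\le V(\rho ra_n)\qquad\text{for }2\le r\le3.$$
Starting at $r=2$ and applying this $25M$ times yields
$$V(3\rho a_{n+25M})\le V(2\rho a_n).$$

Since $\mathbb S$ is compact, the difference in (6) is at least some $\kappa>0$. Thus $V(2\rho a_{n+25M})\le V(2\rho a_n)-\kappa$ for every $n$. This is impossible because $V$ is bounded on $\mathcal B$. ∎

## V. Complexity of ReLU Lyapunov Synthesis

### A. Encoding Turing Machines

It remains to choose the $P_i$ so that chains are computations. We use the familiar simulation of Turing machines by planar affine maps [16], [17]. The guards are taken to be disks, so that one polynomial equation with one slack variable expresses each guard.

**Lemma 4.** From a Turing machine, one can compute $P_1,P_2,P_3$, with blocks of dimensions $3,4,3$, such that an infinite chain exists exactly when the machine is not mortal. If the block dimensions may depend on the machine, all $P_i$ can have total degree four.

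*Proof.* **Step 1: planar rules.** We may assume that the machine has at least one instruction. Include the scanned symbol in the control state, and number the resulting states by integers $q$. Identify the tape symbols with $0,5,10,\ldots$, and choose an integer $\beta$ exceeding each by at least 2. Encode a half tape $d_0d_1\cdots$ by $\sum_nd_n\beta^{-n}$. A configuration with state $q$ and half-tape codes $l,r$ becomes the point $(5\beta q+l,r)$.

Introduce one rule for each nonhalting $q$ and each pair $a,b$ of left and right neighboring symbols. Its guard is the closed disk of radius 2 centered at $(5\beta q+a,b)$. If the machine writes $w$ and enters state $q'$, the rule sends $(5\beta q+l,r)$ to $(5\beta q'+l',r')$, where
$$(l',r')=\begin{cases}(w+l/\beta,\ \beta(r-b))&\text{for a right move},\\(\beta(l-a),\ w+r/\beta)&\text{for a left move}.\end{cases}$$
Index the rules by $j=1,\ldots,J$, with centers $c_j$ and affine maps $\alpha_j$. A *run* is a sequence in $\mathbb R^2$ such that, at each step, $|s_n-c_j|\le2$ and $s_{n+1}=\alpha_j(s_n)$ for some $j$.

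The code of a half tape is within 1 of its first symbol. An infinite computation therefore gives an infinite run.

Conversely, decode any real $t$ as an infinite word $\omega(t)$ as follows. If $|t-w|\le2$ for a symbol $w$, which is then unique, output $w$ and continue with $\beta(t-w)$. Otherwise output zeros forever.

In a guard we have $|l|,|r|\le\beta$. So a right move satisfies $\omega(l')=w\,\omega(l)$ and $\omega(r)=b\,\omega(r')$, and a left move is symmetric. Moreover, $|l'|\le2\beta$, so the next guard in a run must belong to state $q'$. An infinite run thus decodes to an infinite computation.

**Step 2: polynomials.** For $u=(t,s,\zeta)\in\mathbb R\times\mathbb R^2\times\mathbb R$, put
$$\pi u=(t,s),\qquad Q_j(u)=|s-tc_j|^2+\zeta^2-4t^2.$$
A nonzero root of $Q_j$ has $t\ne0$. The ratios $s/t$ of such roots are exactly the points of guard $j$. Let $L_j$ be the linear map on $\mathbb R^3$ with $L_j(1,s)=(1,\alpha_j(s))$. Using the cross product in $\mathbb R^3$, set
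$$P_1=|x_1\times\pi x_2|^2,\qquad P_3=|x_3\times x_1|^2,$$
$$P_2=\prod_{j=1}^J\Bigl(Q_j(x_2)^2|x_3|^2+|x_2|^2\,|L_j\pi x_2\times x_3|^2\Bigr).$$

For nonzero arguments, $P_2=0$ means that $Q_j(x_2)=0$ and $x_3$ is parallel to $(1,\alpha_j(s/t))$, for some $j$. The equations $P_3=0$ and $P_1=0$ copy this projective point to the next vector in block 2. Hence an infinite chain gives an infinite run. Conversely, choosing the slack variables and normalizing turns an infinite run into an infinite chain.

**Step 3: degree four.** Keep $x_1\in\mathbb R^3$, and take $x_2=(u_j)_j$ and $x_3=(v_j)_j$ in $(\mathbb R^4)^J$. Write $Q_j(\cdot,\cdot)$ for the symmetric bilinear form of $Q_j$, and set
$$P_1=\Bigl|x_1\times\sum_j\pi u_j\Bigr|^2,\qquad P_3=\Bigl|x_1\times\sum_jL_j\pi v_j\Bigr|^2,$$
$$P_2=\sum_{j\ne k}|u_j|^2|v_k|^2+\sum_j\Bigl(|u_j|^2|v_j|^2-(u_j\cdot v_j)^2+Q_j(u_j,v_j)^2\Bigr).$$
For nonzero arguments, $P_2=0$ exactly when $x_2$ and $x_3$ are parallel, are supported on a single index $j$, and satisfy $Q_j(u_j)=0$. Now $P_3=0$ applies rule $j$, and $P_1=0$ copies the result. The same correspondence follows. ∎

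### B. Undecidability and Certificate Size

**Theorem 1.** Given a Turing machine and an integer $K\ge1$, one can compute a field $f$ in dimension $p=10$ that satisfies Assumption 1 and has the following properties.

(a) If the machine is mortal, $f$ has a strict certificate. In particular, $M_f(h)$ is bounded.

(b) Otherwise, $f$ has no weak certificate, and
$$M_f(h)>\frac1{64}\bigl(12\sqrt p\,h\bigr)^{-K}\qquad\text{for }0<h<\frac1{12\sqrt p}.$$

If $p$ may depend on the machine, the same holds with $f$ of degree $2K+5$. Consequently, Problems 1 and 2 are undecidable in dimension ten with unrestricted degree, and in degree seven with unrestricted dimension.

*Proof.* Use (1) with the polynomials of Lemma 4 and $\phi=|x|^{2d+2K}$. The degree of $f$ is $2d+2K+1$, and $d=2$ in the second construction. Proposition 1 gives (a).

For (b), note that $\delta_\rho=64(8\rho)^{2K}$. Whenever Proposition 2 applies, it gives
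$$M>\tfrac1{64}(8\rho)^{-K}. \tag{7}$$
For an $h$-certificate, take $\rho=\frac32\sqrt p\,h$. Then $h<\|x\|_\infty<1$ on $\mathcal A_\rho$, and (7) is the claimed bound.

A weak certificate agrees near the origin with a positive-definite homogeneous function. It therefore satisfies (6) for all small $\rho$. Letting $\rho\to0$ in (7) is a contradiction. Undecidability follows from Hooper's theorem. ∎

The size bound follows by quantifier elimination, as in [6], [7].

**Corollary 1.** Consider the fields in either undecidable class of Theorem 1 that have a strict certificate. No computable function of $f$ bounds any of the following for all such fields:

- the least number of regions of a weak certificate;
- the least number of neurons of a weak certificate;
- $\sup_hM_f(h)$.

*Proof.* In a subdivision with $M$ regions, each region is cut out of $\mathcal B$ by $M-1$ half-spaces, one separating it from each other region. For given $M$ and rational $h$, existence of each kind of certificate with at most $M$ regions is therefore a first-order sentence over the reals. By Tarski's theorem it is decidable.

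Suppose $b(f)$ is a computable bound on the first quantity. Testing for a weak certificate with at most $b(f)$ regions would then decide mortality. A network with $n$ neurons has at most $2^n$ activation regions, which handles the second quantity. For the third, choose $h$ so that the bound in Theorem 1(b) exceeds $b(f)$, and test whether $M_f(h)\le b(f)$. ∎

Trying $M=1,2,\ldots$ finds a certificate whenever one exists. Theorem 1 shows that no stopping rule can correctly handle all the remaining inputs.

**Remark 1 (Exponentially Stable Systems).** Take instead $\phi=\varepsilon$, a positive rational constant. Then $x\cdot f\le-\varepsilon|x|^2$, so every system in the family is globally exponentially stable. For a mortal machine, Proposition 1 gives one strict certificate for all $\varepsilon$. Otherwise, Proposition 2 with $\rho=1/9$ shows that strict certificates need at least $c\,\varepsilon^{-1/2}$ regions, where $c>0$ depends on the machine. Boundedness of the region count as $\varepsilon\to0$ is thus also undecidable in dimension ten.

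## VI. Cubic Dynamics

This section determines the least degree at which Problem 1 is undecidable. We first place an arbitrary homogeneous cubic field inside a dissipative one. We then close the gap between weak and strict certificates. For a homogeneous field and a homogeneous certificate, the conditions of Definition 2 extend by scaling to the whole space.

### A. Embedding a Cubic Field in a Dissipative One

Any homogeneous cubic field on $\mathbb R^n$ with rational coefficients can be written as
$$G(x)=A(xx^\top)x,$$
where $A:\mathbb R^{n\times n}\to\mathbb R^{n\times n}$ is rational and linear. Multiplying $G$ by a positive rational changes neither its stability nor its certificates. We may therefore assume that $\|A(y)\|\le|y|$. Define a cubic field $f_G$ on $\mathbb R^n\times\mathbb R^{n\times n}$ by
$$\dot x=A(y)x-2|x|^2x,\qquad \dot y=-y+xx^\top.$$
It satisfies Assumption 1, because
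$$x\cdot\dot x+y\cdot\dot y\le-\bigl(|y|-|x|^2\bigr)^2-|x|^4.$$
The motivating example is the case $G(x)=x^3$.

**Lemma 5.**

(a) If $f_G$ has a weak certificate, then $G$ has a homogeneous weak certificate.

(b) If $G$ has a homogeneous strict certificate, then $f_G$ has a strict certificate.

*Proof.* (a) Near the origin, the certificate agrees with a homogeneous CPA function $V$ whose regions are cones. Put $H(x)=V(x,0)$, which is homogeneous and positive definite.

Fix $x\ne0$. Some region contains $(x,sxx^\top)$ for all sufficiently small $s\ge0$. Let $(\xi,\eta)$ be its gradient, and put $b=\eta\cdot xx^\top$. The decrease condition at $t(x,sxx^\top)$, for small $t>0$, reads
$$-tsb+t^2\bigl(s\,\xi\cdot G(x)+b\bigr)+O(t^3)\le0.$$
Taking $s=0$ gives $b\le0$, and taking $s>0$ gives $b\ge0$. Thus $b=0$, and the term of order $t^2$ gives $\xi\cdot G(x)\le0$.

The gradients of $V$ have finitely many distinct $x$-components. Outside a finite union of hyperplanes, their inner products with $x$ are distinct. At such a point, $H(x)=\xi\cdot x$ and continuity imply $\nabla H(x)=\xi$. Hence $\nabla H\cdot G\le0$ on a dense set, and the inequality extends to all active gradients.

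(b) Let $H$ be the certificate for $G$. Call a pair of unit vectors $(u,w)\in\mathbb R^n\times\mathbb R^{n\times n}$ *bad* if $\xi\cdot A(w)u\ge0$ for some gradient $\xi$ of $H$ active at $u$. The bad pairs form a compact set.

For a bad pair, strictness gives $w\ne uu^\top$. These are both unit vectors, so $\eta=w-uu^\top$ satisfies
$$\eta\cdot w>0>\eta\cdot uu^\top.$$
Choose a closed polyhedral cone, with $u$ in its interior, on which $\eta\cdot xx^\top<0$ for $x\ne0$. By compactness, there are finitely many such choices $(\eta_j,\mathcal K_j)$ such that every bad pair satisfies $u\in\mathcal K_j$ and $\eta_j\cdot w>0$ for some $j$.

Let $\nu_j(x)\ge0$ be the sum of the violations of the linear inequalities defining $\mathcal K_j$. Set
$$V_0(x,y)=\max\Bigl\{H(x),\ \ \max_j\bigl[H(x)+\eta_j\cdot y-\nu_j(x)\bigr],\ \ \Lambda\|y\|_\infty\Bigr\},$$
where $\|y\|_\infty$ is the largest absolute entry of $y$. This function is homogeneous, CPA, and positive definite. We examine each term at a point $(x,y)\ne0$ where it attains the maximum. Constants $c,C>0$ below are independent of $\Lambda$.

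*The term $H(x)$.* Here $x\ne0$. If $y\ne0$, the normalized pair is not bad, since otherwise a middle term would be larger. In either case, every active derivative of this term is at most $-2|x|^2H(x)<0$.

*A middle term.* Here
$$0\le\nu_j(x)\le\eta_j\cdot y,\qquad \Lambda\|y\|_\infty\le H(x)+\eta_j\cdot y.$$
For large $\Lambda$, it follows that $x\ne0$ and that both $|y|$ and $\nu_j(x)$ are at most $C|x|/\Lambda$. The direction of $x$ is then close to $\mathcal K_j$, so compactness gives $\eta_j\cdot xx^\top\le-c|x|^2$. Since $\eta_j\cdot y\ge0$, every active derivative is at most
$$-c|x|^2+C\bigl(|x|^2/\Lambda+|x|^3\bigr).$$
Fix $\Lambda$ large enough that this is negative for all small $x\neq 0$.

*The last term.* Here $y\ne0$ and $|x|\le C\Lambda\|y\|_\infty$. Every active derivative is at most $\Lambda(-\|y\|_\infty+|x|^2)$, which is negative for small $|x|$.

So $V_0$ satisfies the hypothesis of Lemma 2(b). ∎

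### B. Removing Marginal Stability

A field can have a weak certificate without being asymptotically stable. The next lemma removes this possibility by rotating $n+1$ complex copies of the system at different speeds.

**Lemma 6.** From a rational homogeneous cubic field $G$ on $\mathbb R^n$, one can compute another such field $\tilde G$ on $\mathbb R^{2n(n+1)}$ with the following properties.

(a) If $G$ is globally asymptotically stable, then $\tilde G$ has a homogeneous strict certificate.

(b) If $\tilde G$ has a homogeneous weak certificate, then $G$ is globally asymptotically stable.

*Proof.* Normalize $A$ as above. For $z=a+\mathrm ib\in\mathbb C^n$ and $k=1,\ldots,n+1$, define
$$G_k(z)=A(aa^\top+bb^\top)z-2\bigl(|z|^2z-(z^\top z)\bar z\bigr)+\mathrm ik|z|^2z.$$
Let $\tilde G$ be the direct product of these fields, viewed as a real field. Each $G_k$ commutes with multiplication by $e^{\mathrm i\theta}$. If $x(t)$ solves $\dot x=G(x)$ and $\tau(t)=\int_0^t|x|^2$, then for every $\theta$,
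$$z(t)=e^{\mathrm i(\theta+k\tau(t))}x(t) \tag{8}$$
solves $\dot z=G_k(z)$.

(a) Put
$$E(z)=|z|^4-|z^\top z|^2=4|a\wedge b|^2.$$
It vanishes exactly on the vectors $e^{\mathrm i\theta}x$ with $x$ real. We compute the contribution of each term of $G_k$ to $\dot E$.

- The first term applies to $a$ and $b$ the same real matrix, of norm at most $|z|^2$. It contributes at most $4|z|^2E$.
- The second leaves $z^\top z$ fixed and changes $|z|^2$ at rate $-4E$. It contributes $-8|z|^2E$.
- The third contributes zero.

Hence $\dot E\le-4|z|^2E$.

Let $U$ be the degree-four Lyapunov function for $G$ from Rosier's theorem, and set
$$U_0(z)=\int_0^{2\pi}U\bigl(\operatorname{Re}(e^{\mathrm i\varphi}z)\bigr)\,d\varphi.$$
This function is $C^1$, positive definite, and homogeneous of degree four. At $z=e^{\mathrm i\theta}x$, it is a fixed positive multiple of $U(x)+U(-x)$. Since $G$ is odd, (8) shows that $\dot U_0<0$ wherever $E=0$ and $z\ne0$.

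By compactness of the unit sphere, for large $\Lambda$ the function $U_0+\Lambda E$ has negative derivative along every $G_k$ away from zero. Sum these functions over the $n+1$ copies, take the fourth root, and apply Lemma 1. A sufficiently accurate approximation is a homogeneous strict certificate.

(b) Let $H_k$ be the restriction of the certificate to the $k$th copy, with the other copies set to zero. It is nonincreasing along (8). Hence
$$\bar H_k(x)=\int_0^{2\pi}H_k(e^{\mathrm i\theta}x)\,d\theta$$
is nonincreasing along $G$. It is also continuous, homogeneous, and positive definite. Thus the origin is stable for $G$, and all forward trajectories are bounded.

Suppose some trajectory does not converge to zero. Let $x(t)$ be the solution starting at one of its nonzero limit points. Every $\bar H_k$ is constant along $x(t)$. The function
$$H_k\bigl(e^{\mathrm i(\theta+k\tau(t))}x(t)\bigr)$$
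is continuous, is nonincreasing in $t$, and has constant integral over $\theta$. It is therefore independent of $t$.

Finitely many closed regions cover $\mathbb C^n$, so one of them contains (8) for all $(\theta,t)$ in some open rectangle. On that region, write $H_k(z)=\operatorname{Re}(\lambda_k^\top z)$ with $\lambda_k\in\mathbb C^n$. Put
$$\zeta_k(t)=e^{\mathrm ik\tau(t)}\lambda_k^\top x(t).$$
On the rectangle, $\operatorname{Re}(e^{\mathrm i\theta}\zeta_k(t))$ is positive and independent of $t$. Since $\theta$ ranges over an interval, $\zeta_k$ is a nonzero constant on an interval of times. It is real analytic, so it is constant for all $t\ge0$.

The $n+1$ functions $e^{-\mathrm ik\tau(t)}$ thus lie in the complex span of the $n$ coordinate functions of $x(t)$. But they are linearly independent, because $\tau$ is strictly increasing. This contradiction proves (b). ∎

### C. The Degree Threshold

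**Theorem 2.** Consider fields satisfying Assumption 1.

(a) In every dimension, each such field of degree at most two has a strict certificate.

(b) In some fixed dimension, no algorithm separates the cubic fields that have a strict certificate from those that have no weak certificate. Among the former, no computable function of the field bounds the regions or neurons of a smallest weak certificate.

*Proof.* (a) The inequality $x\cdot f(x)\le0$ forces the linear and cubic parts of $x\cdot f(x)$ to vanish. So $f(0)=0$, and $x\cdot f(x)$ is a negative-definite quadratic form. On $\mathcal B$ we then have $x\cdot f\le-c|x|^2$ and $|f|\le C|x|$ for some $c,C>0$. Apply Lemma 1 to $|x|$ with $\epsilon<\min(1,c/C)$.

(b) Let $G$ be a homogeneous cubic field in the fixed dimension $n$ of [10]. Form $f_{\tilde G}$, which has dimension $m+m^2$ with $m=2n(n+1)$.

If $G$ is globally asymptotically stable, Lemmas 6(a) and 5(b) give a strict certificate for $f_{\tilde G}$. If $f_{\tilde G}$ has a weak certificate, Lemmas 5(a) and 6(b) show that $G$ is globally asymptotically stable. A separating algorithm would therefore contradict [10]. The size statement follows as in Corollary 1. ∎

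## VII. Conclusion and Future Work

Exact verification of individual ReLU candidates cannot be extended to a synthesis procedure that always terminates with a correct answer. This remains true for polynomial systems that come with a strict quadratic Lyapunov function, and it begins at degree three. For these systems, any fixed hole around the origin guarantees that a certificate exists. Whether its region count stays bounded as the hole shrinks is again undecidable.

Two questions remain. The least degree at which Problem 2 is undecidable lies between three and seven, and our constructions for that problem fix either the degree or the dimension, but not both. We also do not know the least dimension in which either problem is undecidable.
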